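# High-dimensional regression at the clean-data rate when anomalous responses ignore one unknown direction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic, Poisson and linear regression when responses are mislabeled or replaced, with probabilities bounded away from one half. The frequency and the values of the anomalies may depend on the covariates in any measurable way, subject to one restriction: they are invariant along some unknown direction in which the linear predictor has slope bounded away from zero. The coefficient vector has bounded norm, and the covariate density is known. If the direction is a coordinate axis and the design is regular and sub-Gaussian, a polynomial-time estimator attains the clean-data rate $\sqrt{s\log(pn)/n}$ for $s$-sparse coefficients; here an accurate estimate of the density also suffices. For Gaussian covariates, exhaustive search attains the same rate for any $s$-sparse direction. For Gaussian covariates and a completely arbitrary direction, a polynomial-time estimator has error of order $\sqrt{p\log n/n}$ once $n$ exceeds a polynomial in $p$. In the logistic model this last result loses a factor $\sqrt p$ and requires mislabel probabilities below a small constant. Counterexamples show that the nonzero slope, the bound one half and the information on the design cannot be dropped.

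**Keywords** Anomalous responses · Misclassification · Exclusion restriction · Minimax rate · High-dimensional data

## 1 Introduction

Errors in a response variable rarely occur at a constant rate. A diagnosis is wrong more often for some patients than for others, and a faulty counter fails more often under some conditions than under others. With many covariates it is unrealistic to model this dependence. One would like to estimate a sparse generalized linear model (GLM) as accurately as from clean data while leaving the anomalies unmodeled.

Ren et al. (2021) pursued this goal with a penalized $\gamma$-divergence, following Fujisawa and Eguchi (2008) and Hung et al. (2018). The bias of that approach is small when the anomalies lie in the tail of the true conditional law, which a mislabeled binary response usually does not. The oracle bound of Ren et al. (2021) needs the score to be centered at the true coefficient, and contamination generally destroys this property.

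Other work falls into three groups. The first leaves the anomalies unrestricted and obtains error bounds that do not vanish at a fixed contamination level (Dalalyan and Thompson 2019; Awasthi et al. 2022). For Gaussian linear regression with a proportion $\varepsilon$ of covariate-dependent anomalies, Diakonikolas et al. (2026) found the minimax rate $\sqrt{p/n}+\varepsilon/\sqrt{\log(e+n\varepsilon^2/p)}$. They also gave statistical query evidence that efficient algorithms cannot improve on order $\varepsilon$.

The second group uses strong additional information. Examples are constant mislabel probabilities (Copas 1988; Hausman et al. 1998), additive corruption independent of all covariates (d'Orsi et al. 2021; Diakonikolas et al. 2023), and a validation sample (Guo et al. 2026).

The third group, which is closest to this paper, uses exclusion restrictions. Lewbel (2000) identified a binary choice model when a specified continuous regressor does not affect the mislabel probabilities. See Diop et al. (2011), Henry et al. (2014) and Mondal and Wang (2024) for related results. In these papers the dimension is fixed and the analyst must name the excluded variable.

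We make two contributions. First, when the covariate law is known, one exclusion restriction restores the clean sparse rate in polynomial time, and its location need not be known. All other covariates may drive the anomalies, with no smoothness or sparsity assumption on how they do so. The main ingredient is a rigidity result: two explanations of the same data that exclude different variables must have the same coefficient vector, with a linear stability bound. Second, for Gaussian covariates the excluded variable may be an unknown direction in $\mathbb R^p$. Under the restrictions in Theorem 3, semidefinite programming then estimates the coefficients without searching over directions.

## 2 Methodology

### 2.1 Estimation along a blind direction

Let $f(y\mid\theta)=\exp\{y\theta-\Lambda(\theta)\}$, $\theta\in\mathbb R$, be a density with respect to a measure $\nu$, with any dispersion parameter known. We treat the logistic model and every family for which $\nu$ has at least eight support points. We call the latter *rich*; they include the Poisson and Gaussian families.

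We observe $n$ independent copies of $(x,y)$, with $x\in\mathbb R^p$ and
$$y\mid x\ \sim\ c(x)f(\cdot\mid x^T\beta^*)+H(\cdot\mid x). \tag{1}$$
Here $H(\cdot\mid x)$ is an unknown measure of mass $1-c(x)$. For binary data, with $\sigma(t)=e^t/(1+e^t)$, model (1) reads
$$\Pr(y=1\mid x)=\tau_0(x)+\{1-\tau_0(x)-\tau_1(x)\}\sigma(x^T\beta^*),$$
where $\tau_0$ and $\tau_1$ are the mislabel probabilities. A unit vector $v$ is *blind* if $H(\cdot\mid x+tv)=H(\cdot\mid x)$ for all $x$ and $t$. Then $c$ has the same invariance.

**Remark 1** The axis $e_j$ is blind when the anomalies do not depend on $x_j$. More generally, let $H$ be any function of linear features $Ax$. If $\beta^*$ is at distance at least $\kappa$ from the row space of $A$, then some blind $v$ satisfies $v^T\beta^*\ge\kappa$.

Partition $\mathbb R$ into consecutive intervals $I_1,\dots,I_q$ of positive $\nu$-measure, with no mass at the cut points. Take $q=2$ in the logistic case and $q=8$ in the rich case. Let $\varphi(y)$ be the vector of their indicators and $P(\theta)$ its mean under $f(\cdot\mid\theta)$. Then
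$$G(x):=E\{\varphi(y)\mid x\}=c(x)P(x^T\beta^*)+h(x),\qquad h_k(x)=H(I_k\mid x). \tag{2}$$

Although $G$ has no smoothness, averages of its differences can be estimated. Let $\mu$ be the density of $x$, and put $\ell_d(x)=\log\{\mu(x+d)/\mu(x)\}$. For a finite list $D$ of shifts containing $0$, define
$$\omega_D(z)=\min_{d\in D}\mu(z+d),\qquad w_d(x)=\frac{\omega_D(x-d)}{\mu(x)}=\exp\Big\{\min_{d'\in D}\ell_{d'-d}(x)\Big\}\le 1 .$$
For vector-valued functions $T_d$, a change of variables gives
$$\int\omega_D(z)\sum_{d\in D}T_d(z)^TG(z+d)\,dz=E\sum_{d\in D}w_d(x)T_d(x-d)^T\varphi(y). \tag{3}$$
The sample average corresponding to the right side is called the *empirical version* of the left side.

The constants $K\ge2$ and $\kappa\in(0,1/2)$ below are those of Conditions 1–3 in Section 2.2. Put $M=2K^2$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-M,M]$ and vanishes outside $[-M-1,M+1]$.

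**Candidates.** Take a trial direction $v$ and a trial slope $b\in[\kappa,K]$. In the logistic case let $D=(0,v,2v)$ and
$$A_k(z)=G_2(z+kv)-G_2(z+(k-1)v),\qquad k=1,2.$$
In the rich case let $D=(0,v)$ and
$$A_1(z)=G_1(z)-G_1(z+v),\qquad A_2(z)=G_q(z+v)-G_q(z).$$
Let $\Delta_k(\theta)$ be the same expression with each $G(z+jv)$ replaced by $P(\theta+jb)$.

If $v$ is blind and $b=v^T\beta^*$, then $A_k(z)=c(z)\Delta_k(z^T\beta^*)$. Thus differencing removes $h$, and taking a ratio removes $c$. We show in Appendix A that $R_b=\Delta_2/(\Delta_1+\Delta_2)$ has a nonvanishing derivative. We exchange the two indices if necessary so that it increases. The estimating function is
$$S_{v,b}(\beta)=\int\omega_D(z)\chi(z^T\beta)\big[A_2(z)-R_b(z^T\beta)\{A_1(z)+A_2(z)\}\big]z\,dz. \tag{4}$$

**Comparisons.** A wrong trial direction can give an arbitrary answer, so candidates must be compared. Consider $(v,\beta)$ and $(v',\beta')$ with $\|\beta\|,\|\beta'\|\le K$ and $v^T\beta,\ v'^T\beta'\ge\kappa/2$. Put
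$$(b_1,b_2)=(v^T\beta,\ v'^T\beta),\qquad (b_1',b_2')=(v^T\beta',\ v'^T\beta').$$
Call the pair *aligned* if all four numbers are at least $\kappa_1=\kappa^2/(16K)$.

For an aligned pair take $D=(jv+lv')_{0\le j,l\le7}$, and define two compact convex sets of arrays:
$$\begin{aligned}
\mathcal C(\theta)&=\big\{\big(c_lP(\theta+jb_1+lb_2)+h_l\big)_{j,l}:\ c_l\in[2\kappa,1],\ h_l\in[0,1]^q\big\},\\
\mathcal C'(\theta')&=\big\{\big(c_jP(\theta'+jb_1'+lb_2')+h_j\big)_{j,l}:\ c_j\in[2\kappa,1],\ h_j\in[0,1]^q\big\}.
\end{aligned}$$
Suppose that $|z^T\beta|,|z^T\beta'|\le M$ and that $\mathcal C(z^T\beta)$ and $\mathcal C'(z^T\beta')$ are disjoint. Let $\Psi_z$ be the signed distance to the hyperplane bisecting a closest pair of their points, positive on the first set. For all other $z$ let $\Psi_z=0$. The comparison statistic is the empirical version of
$$\int\omega_D(z)\,\Psi_z\big[\big(G(z+jv+lv')\big)_{j,l}\big]\,dz. \tag{5}$$
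This has the form (3), because $\Psi_z$ is affine and the coordinates of $G$ sum to one.

For a pair that is not aligned, choose $M_1$ such that $P_1(\theta)\le\kappa/2$ for $\theta\ge M_1$ and $P_1(\theta)\ge1-\kappa/2$ for $\theta\le-M_1$. The statistic is the sample average of
$$\big(1\{y\notin I_1\}-\tfrac12\big)\,1\{x^T\beta\ge M_1+1,\ x^T\beta'\le-M_1-1\}. \tag{6}$$
In both cases the first candidate wins if the statistic is positive, and the second wins otherwise. The estimator $\hat\beta$ is the winner of the tournament in Algorithm 1 of Section 2.3.

### 2.2 Statistical properties

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $L^2$ norms refer to the law of $x$. The constants denoted by $C$, and those implicit in $\lesssim$ and $\gtrsim$, depend only on $K$, $\kappa$, the family and the intervals $I_k$. The bounds $K$, $\kappa$ and $s$ are treated as known.

**Condition 1.** The density $\mu$ is positive on $\mathbb R^p$, and $E|\ell_d(x)|\le K(1+\|d\|^2)$ for all $d$. For each unit vector $u$, the variable $u^Tx$ has density at most $K$ and satisfies $E\exp\{(u^Tx)^2/K^2\}\le2$.

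**Condition 2.** The vector $\beta^*$ has at most $s$ nonzero entries and $\|\beta^*\|\le K$. Some blind direction $v^*$ satisfies $v^{*T}\beta^*\ge\kappa$.

**Condition 3.** For all $x$, $\max\{\tau_0(x),\tau_1(x)\}\le1/2-\kappa$ in the logistic case, and $1-c(x)\le1/2-\kappa$ in the rich case.

For $x\sim N(0,\Sigma)$, Condition 1 amounts to upper and lower bounds on the eigenvalues of $\Sigma$. Knowledge of $\mu$ is the model-X assumption of Candès et al. (2018). Proofs of the following results are in the Appendix.

**Theorem 1** *Let Conditions 1–3 hold, and let $\mathcal V$ be a known finite set of unit vectors containing $v^*$. Put*
$$r_n=\sqrt{\{s\log(pn)+\log|\mathcal V|\}/n}.$$

1. *If $\mu$ is known, Algorithm 1 runs in time polynomial in $n$, $p$ and $|\mathcal V|$, and $\|\hat\beta-\beta^*\|\le Cr_n$ with probability at least $1-1/n$.*

2. *Suppose only that $E\{\varphi(y)\mid x\}$ is within $\rho$ in $L^2$ of a function (2) satisfying the conditions. Suppose also that the weights are computed from fixed functions $\hat\ell_d$, where $\hat\ell_0=0$ and $\|\hat\ell_d-\ell_d\|_{L^2}\le\rho$ for all $d=jv+lv'$ with $v,v'\in\mathcal V$ and integers $|j|,|l|\le7$. Then the bound becomes $C(r_n+\rho)$.*

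3. *If $\mathcal V=\{v^*\}$, Condition 3 may be weakened to $c(x)\ge2\kappa$.*

Taking $\mathcal V=\{\pm e_1,\dots,\pm e_p\}$ gives the main case.

**Corollary 1** *Let Conditions 1–3 hold with $\mu$ known and with $v^*$ along an unknown coordinate axis. Then a polynomial-time estimator satisfies*
$$\|\hat\beta-\beta^*\|\le C\sqrt{s\log(pn)/n}$$
*with probability at least $1-1/n$. If $\lambda$ exceeds this bound and every nonzero $|\beta_j^*|$ is at least $2\lambda$, then on the same event $\{j:|\hat\beta_j|>\lambda\}$ is the true support.*

For clean logistic, Poisson or linear data with a standard Gaussian design, the Kullback–Leibler divergence is $\lesssim\|\beta-\beta'\|^2$. The usual Fano argument (Raskutti et al. 2011) then gives a lower bound of order $\min\{1,\sqrt{s\log(p/s)/n}\}$. Corollary 1 is therefore minimax optimal when $2\le s\le\sqrt p$ and $s\log p\le n\le p^{a}$ for a fixed $a$.

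For a Gaussian design with precision matrix $\Omega$, we have $\ell_d(x)=-d^T\Omega(x+d/2)$. In the setting of Corollary 1, an independent estimate $\hat\Omega$ gives $\rho\lesssim\max_j\|e_j^T(\hat\Omega-\Omega)\|$. If the rows of $\Omega$ have $O(s)$ nonzero entries, the nodewise Lasso (van de Geer et al. 2014) thus preserves the rate in probability.

The next two theorems need no list of directions.

**Theorem 2** *Let Conditions 1–3 hold with $x\sim N(0,\Sigma)$ and $\Sigma$ known. Suppose that $v^*$ has at most $s$ nonzero entries, where $s=p$ is allowed. An estimator computable in time $(pn)^{O(s)}$ satisfies*
$$\|\hat\beta-\beta^*\|\le C\sqrt{s\log(pn)/n}$$
*with probability at least $1-1/n$. If (2) holds only up to an $L^2$ error $\rho$, the bound increases by at most $C\rho$.*

**Theorem 3** *Let Conditions 1–3 hold with $s=p$, $x\sim N(0,\Sigma)$ and $\Sigma$ known, so that $v^*$ is arbitrary. There are constants $C$ and $\varepsilon_0>0$ such that, for $n\ge Cp^C$, an estimator computable in time $(np)^C$ satisfies the following with probability at least $1-Cn^{-1/2}$.*

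1. *In linear and Poisson regression, $\|\hat\beta-\beta^*\|\le C\sqrt{p\log n/n}$.*

2. *In logistic regression with $\tau_0,\tau_1\le\varepsilon_0$, $\|\hat\beta-\beta^*\|\le Cp\sqrt{\log n/n}$.*

In linear regression, hiding one relevant direction from the anomalies thus removes both the logarithmic rate and the computational barrier found by Diakonikolas et al. (2026). Three of our assumptions cannot be dropped.

**Proposition 1** *Consider logistic regression with $p=2$, and let $0<\varepsilon\le1/4$.*

1. *If the blind direction may be orthogonal to $\beta^*$, then $\beta^*$ is not identified, even for $x\sim N(0,I)$ and $\tau_0,\tau_1\le\varepsilon$.*

2. *If Condition 3 is weakened to $\tau_0,\tau_1<1/2$, then $\beta^*$ is not identified when the blind axis is unknown.*

3. *If $\mu$ is unknown, then for $\kappa=1/4$ and a large absolute $K$, no estimator is uniformly consistent under Conditions 1–3. This holds even if $v^*=e_1$ is known and $\tau_0,\tau_1\le\varepsilon$.*

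### 2.3 Computation

Let $\mathrm{Top}_k$ keep the $k$ entries of largest absolute value, and let $\Pi$ be the projection onto the ball of radius $K$. The constant $\lambda_1$ and the integer $k\lesssim s$ are specified in the proof of Lemma 3.

> **Algorithm 1** Candidates and tournament
>
> **Input:** the sample, split into two halves, and $\mathcal V,s,K,\kappa$.
>
> 1. For each $v\in\mathcal V$ and each $b$ in a grid of $[\kappa,K]$ with mesh $1/n$, let $\hat S_{v,b}$ be the empirical version of (4) on the first half. Start from $\beta=0$ and repeat $\lceil C\log n\rceil$ times
> $$\beta\leftarrow\Pi\,\mathrm{Top}_k\{\beta+\hat S_{v,b}(\beta)/\lambda_1\}.$$
> Keep $(v,\beta)$ as a candidate if $v^T\beta\ge\kappa/2$.
> 2. Compare each pair of candidates once on the second half, using (5) or (6).
> 3. Define the radius of a candidate as the largest distance from its coefficient vector to that of a candidate that beat it, or zero if none did.
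>
> **Output:** the coefficient vector of a candidate of smallest radius, or $0$ if there is no candidate.

Step 1 is iterative hard thresholding with enlarged sparsity (Jain et al. 2014). Step 2 uses tests between convex hypotheses, in the spirit of Goldenshluger et al. (2015), and each $\Psi_z$ requires a quadratic program of fixed size. Step 3 is the selection rule of Birgé (2006). Running times count arithmetic operations and evaluations of known functions at unit cost. The semidefinite program for Theorem 3 is (13) in Appendix C.

## 3 Discussion

The results cover the constant asymmetric mislabeling simulated by Ren et al. (2021). They continue to apply when those constants become arbitrary functions of all covariates but one relevant one, subject to Condition 3. For counts they cover, for example, zero inflation whose probability is such a function. They do not cover mechanisms that are functions of $x^T\beta^*$ itself, such as the second mislabeling scheme of that paper. Part 1 of Proposition 1 shows that this class is not identified in general. For nonbinary data, model (1) describes replacement of the response, and not an error added to it.

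Our contribution is theoretical, and we report no numerical study. The constants are large, and one is obtained by compactness. Condition 1 also excludes discrete covariates and an intercept. We do not know whether part 2 of Theorem 3 holds for all mislabel probabilities allowed by Condition 3, or whether its extra factor $\sqrt p$ is necessary. By Theorem 2, any obstruction to either improvement would be computational.

## Appendix

### Appendix A. Proof of Theorem 1

We use two classical forms of Descartes' rule of signs (Karlin 1968; Pólya and Szegő 1976, Part V).

**Lemma 1** *(i) For $a\ne0$, the number of real zeros of $a^TP$, counted with multiplicity, is at most the number of sign changes in $a$.*

*(ii) Let $Q_j$ be real polynomials with $\sum_j(1+\deg Q_j)\le8$, and let $t_j$ be real. If $\sum_jQ_j(z)e^{t_jz}$ has eight real zeros, it vanishes identically.*

For (i), write $e^{\Lambda(\theta)}a^TP(\theta)=\int e^{y\theta}a^T\varphi(y)\,d\nu(y)$, and apply $d/d\theta-y_0$ for one cut point $y_0$ at each sign change. By Rolle's theorem each application lowers the number of zeros by at most one. The final integrand has constant sign, so its integral has no zeros. Part (ii) follows from the same use of Rolle's theorem.

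**Lemma 2** *Let $\|\beta\|,\|\beta'\|\le K$ and $B=\{z:|z^T\beta|,|z^T\beta'|\le M\}$. For each list $D$ in Section 2.1, each unit vector $u$ and $j=1,2$,*
$$\int_B\omega_D(z)|u^Tz|^j\,dz\gtrsim1.$$
*If $\|d\|\lesssim1$, then $\Pr(x\in B+d)\gtrsim1$.*

*Proof* Condition 1 gives $\Pr(x\in B)\ge3/4$ and $\Pr\{|u^Tx|\ge1/(16K)\}\ge7/8$. Also $\omega_D/\mu\ge\exp(-\sum_{d\in D}|\ell_d|)$, which is $\gtrsim1$ with probability at least $7/8$ by Markov's inequality. These three events hold together with probability at least $1/2$, which proves the first claim. The second follows in the same way from $\Pr(x\in B+d)=E\{1_B(x)e^{\ell_d(x)}\}$. □

**Lemma 3** *Let $\tilde\beta$ be the result of Step 1 for $v=v^*$ and the grid point $b$ nearest to $b^*=v^{*T}\beta^*$. With probability at least $1-1/(2n)$, $\|\tilde\beta-\beta^*\|\lesssim r_n+\rho$.*

*Proof* We first show that $R_b'$ does not vanish. In the logistic case this follows from
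$$\Delta_2/\Delta_1=e^b(1+e^\theta)/(1+e^{\theta+2b}).$$
In the rich case put $F_1=1-P_1$ and $F_2=P_q$. Their derivatives are positive, being covariances of $y$ with increasing indicators. The ratio $g=F_2'/F_1'$ has no critical point. Otherwise a nontrivial combination of $1,F_1,F_2$ would have a triple zero, contrary to Lemma 1(i). Hence $\bar g=\Delta_2/\Delta_1$ lies strictly between $g(\theta)$ and $g(\theta+b)$, and
$$\Delta_1\bar g'=F_1'(\theta+b)\{g(\theta+b)-\bar g\}+F_1'(\theta)\{\bar g-g(\theta)\}\ne0 .$$
By continuity the sign is the same for all $(b,\theta)$.

Write $R[\cdot,\cdot]$ for the divided difference of $R_{b^*}$. Then $S_{v^*,b^*}(\beta)=J(\beta)(\beta^*-\beta)$, where
$$J(\beta)=\int\omega_D(z)\chi(z^T\beta)\,c(z)\,(\Delta_1+\Delta_2)(z^T\beta^*)\,R[z^T\beta^*,z^T\beta]\,zz^T\,dz .$$
The divided difference is nonnegative. It is bounded when its second argument lies in the support of $\chi$, and is $\gtrsim1$ on $[-M,M]^2$. Moreover $c\ge2\kappa$. Condition 1 and Lemma 2 therefore give constants $0<\lambda_0<\lambda_1$ such that $\lambda_0I\preceq J(\beta)\preceq\lambda_1I$ for $\|\beta\|\le K$. Choose $k\lesssim s$ with $\sqrt{s/(k-s)}\le\lambda_0/(2\lambda_1)$. If $k\ge p$, no thresholding takes place.

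Let $\xi$ be the supremum of $|u^T\{\hat S_{v^*,b}(\beta)-S_{v^*,b^*}(\beta)\}|$ over $k$-sparse $\beta$ in the ball and $3k$-sparse unit vectors $u$. Each summand of $u^T\hat S_{v^*,b}(\beta)$ is bounded by $C(1+|u^Tx_i|)$ and is $C(1+\|x_i\|^2)$-Lipschitz in $(\beta,u)$. By the Cauchy–Schwarz inequality, the errors in the weights, in $G$ and in $b$ change its mean by $\lesssim\rho+1/n$.

Take a net of mesh $(np)^{-3}$, whose log-cardinality is $\lesssim s\log(np)$. Apply the sub-Gaussian Hoeffding inequality on the net, and Markov's inequality to the average of the $\|x_i\|^2$. This gives $\xi\lesssim r_n+\rho$ with probability at least $1-1/(2n)$.

Next, for any vector $z$,
$$\|\mathrm{Top}_kz-\beta^*\|\le\big\{1+\sqrt{s/(k-s)}\big\}\|z-\beta^*\|. \tag{7}$$
To see this, let $A$ be the retained set and $S$ the support of $\beta^*$. The left side is at most $\|z_{A\cup S}-\beta^*\|+\|z_{S\setminus A}\|$, and
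$$\|z_{S\setminus A}\|^2\le\frac{s}{k-s}\|z_{A\setminus S}\|^2\le\frac{s}{k-s}\|z-\beta^*\|^2.$$

Apply (7) to $\beta+\hat S_{v^*,b}(\beta)/\lambda_1$ restricted to the union of $S$, the support of $\beta$ and the retained set. Since $\Pi$ is nonexpansive and preserves sparsity, the next iterate satisfies
$$\|\beta^+-\beta^*\|\le\{1-\lambda_0/(2\lambda_1)\}\|\beta-\beta^*\|+C\xi .$$
Iterating $\lceil C\log n\rceil$ times proves the lemma. □

The next lemma is the rigidity result that allows $v^*$ to be unknown.

**Lemma 4** *If $|\theta|,|\theta'|\le M$ and $b_1,b_2,b_1',b_2'\in[\kappa_1,K]$, then $\|m-m'\|\gtrsim|\theta-\theta'|$ for all $m\in\mathcal C(\theta)$ and $m'\in\mathcal C'(\theta')$.*

*Proof for rich families.* By symmetry assume $\theta<\theta'$. A mixed difference removes the $h_l$:
$$m_{00}-m_{10}-m_{01}+m_{11}=c_0P(\theta)-c_0P(\theta+b_1)-c_1P(\theta+b_2)+c_1P(\theta+b_1+b_2).$$
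The same difference of $m'$ is a combination of $P$ at $\theta'$, $\theta'+b_1'$, $\theta'+b_2'$ and $\theta'+b_1'+b_2'$. List these eight arguments as $t_1,\dots,t_8$, with $t_8=\theta$. One of the first seven is $\theta'$, and the other six are at least $\theta+\kappa_1$.

The matrix of divided differences $(P[t_1],P[t_1,t_2],\dots,P[t_1,\dots,t_8])$ is continuous in the $t_i$, repetitions included. It is invertible by Lemma 1(i), so its inverse is bounded on compact sets. Hence some $a$ with $\|a\|\lesssim1$ has inner product zero with the first seven columns and one with the last. By Newton's interpolation formula, $a^TP$ vanishes at $t_1,\dots,t_7$, and
$$|a^TP(\theta)|=\prod_{i\le7}|\theta-t_i|\ge\kappa_1^6|\theta-\theta'|.$$
Apply $a^T$ to the mixed difference of $m-m'$ and use $c_0\ge2\kappa$.

*Proof for the logistic family.* We keep only the second coordinate of each entry. For complex $z$ put
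$$\theta_l(z)=\theta+lb_2+zb_1,\qquad\theta_l'(z)=\theta'+lb_2'+zb_1'.$$
The vector $(g_0,g_1,g_2)=(e^{b_2'},-1-e^{b_2'},1)$ annihilates the sequences $1$ and $e^{lb_2'}$. For fixed $j$, the sequence $(1+e^{\theta_l'(j)})m'_{jl}$ is a combination of these two. Therefore the meromorphic function
$$\Phi(z)=\sum_{l=0}^2g_l\big(1+e^{\theta_l'(z)}\big)\big\{h_l+c_l\sigma(\theta_l(z))\big\} \tag{8}$$
satisfies $|\Phi(j)|\lesssim\|m-m'\|$ for $j=0,\dots,7$. The identity $(1+e^{t'})\sigma(t)=e^{t'}-(e^{t'-t}-1)\sigma(t)$ also gives
$$\Phi(z)=\alpha_1+\alpha_2e^{b_1'z}-\sum_{l=0}^2g_lc_l\big(e^{\theta_l'(z)-\theta_l(z)}-1\big)\sigma(\theta_l(z)) \tag{9}$$
for real $\alpha_1,\alpha_2$. The poles of $\sigma(\theta_l(z))$ are nonreal and lie on the line $\operatorname{Re}z=-(\theta+lb_2)/b_1$. These lines are distinct for distinct $l$.

Suppose the lemma fails, and put $\eta=\|(\theta'-\theta,\,b_1'-b_1,\,b_2'-b_2)\|$. Then there is a sequence of configurations with $\eta>0$ and $\|m-m'\|/\eta\to0$. Pass to a subsequence along which all parameters converge, as does the difference vector divided by $\eta$.

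*Case 1: $\eta$ has a positive limit.* In the limit $m=m'$, so $\Phi$ has eight real zeros. After multiplication by $\prod_{l=0}^2(1+e^{\theta_l(z)})$, it is a combination of the eight functions $e^{jb_1z}$ and $e^{(b_1'+jb_1)z}$, $0\le j\le3$. Thus $\Phi\equiv0$ by Lemma 1(ii).

At the point where $\theta_l(z)=\mathrm i\pi$, the pole in (8) must cancel. Hence $\theta_l'(z)$ is an odd multiple of $\mathrm i\pi$ there. Comparing real and imaginary parts for $l=0,1$ gives
$$(\theta',b_1',b_2')=N(\theta,b_1,b_2)$$
for a positive odd integer $N$. Exchanging the two arrays, and the roles of $j$ and $l$, shows that $1/N$ is also an integer. So $N=1$, which contradicts the positive limit of $\eta$.

*Case 2: $\eta\to0$.* The functions $(e^{\theta_l'-\theta_l}-1)/\eta$ converge to real affine functions $\delta_l(z)$, not all zero. Evaluating (9) at $z=0$ and $z=1$ shows that $\alpha_1/\eta$ and $\alpha_2/\eta$ converge. Hence a function of the form
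$$\bar\alpha_1+\bar\alpha_2e^{b_1z}-\sum_{l=0}^2g_lc_l\delta_l(z)\sigma(\theta_l(z))$$
vanishes at $0,\dots,7$. Clearing denominators gives $\sum_{j=0}^4Q_j(z)e^{jb_1z}$, with $Q_0,Q_4$ constant and $Q_1,Q_2,Q_3$ affine. By Lemma 1(ii) the function vanishes identically. Each $\delta_l$ must then vanish at a nonreal pole. Being real and affine, each $\delta_l$ is zero, which is a contradiction. □

**Proof of Theorem 1** We prove part 2, which contains part 1. Since $\|\hat\beta\|\le K$, we may assume that $r_n+\rho$ is below a small constant. Condition on a first half-sample for which the conclusion of Lemma 3 holds, and write $e=\|\tilde\beta-\beta^*\|$. Then $(v^*,\tilde\beta)$ is a candidate.

Suppose that it is the first member $(v,\beta)$ of a pair. We claim that the comparison statistic has mean at least
$$C^{-1}\|\beta-\beta'\|-C(e+\rho). \tag{10}$$
The summands are bounded, so the errors in the weights and in $G$ contribute $\lesssim\rho$. It remains to treat exact weights and the exact model.

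Let the pair be aligned, and let $z$ belong to the set $B$ of Lemma 2. By blindness,
$$G(z+jv+lv')=c(z+lv')P\{(z+jv+lv')^T\beta^*\}+h(z+lv').$$
Since $P$ is bounded and smooth, this array is within $C\{|z^T(\beta-\beta^*)|+e\}$ of $\mathcal C(z^T\beta)$. On that set, $\Psi_z$ is at least half the distance between the two convex sets, which is $\gtrsim|z^T(\beta-\beta')|$ by Lemma 4. As $\Psi_z$ is 1-Lipschitz, integration and Lemma 2 give (10).

Let the pair not be aligned. If $b_2<\kappa_1$, take $d=v-(4K/\kappa)v'$. Otherwise $b_1'<\kappa_1$, and we take $d=(4K/\kappa)v-v'$. In both cases $d^T\beta\ge\kappa/4$ and $d^T\beta'\le-\kappa/4$. Lemma 2, applied to a constant multiple of $d$, shows that the event in (6) has probability $\gtrsim1$.

By Condition 3, the conditional mean of $1\{y\notin I_1\}-1/2$ is at least $\kappa/2$ when $x^T\beta^*\ge M_1$, and at most $-\kappa/2$ when $x^T\beta^*\le-M_1$. Also $\Pr\{|x^T(\beta-\beta^*)|>1\}\lesssim e$. The mean of (6) is therefore at least $C^{-1}-Ce$. This implies (10), because $\|\beta-\beta'\|\le2K$.

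If $(v^*,\tilde\beta)$ is the second member of the pair, the same arguments give (10) for the negative of the statistic.

There are $\lesssim n|\mathcal V|$ candidates. By Hoeffding's inequality, with probability at least $1-1/(2n)$ the candidate $(v^*,\tilde\beta)$ beats every candidate at distance more than $r=C(r_n+\rho)$. Its radius is then at most $r$, and so is that of the output. If $\|\hat\beta-\tilde\beta\|>r$, the output would have lost to $\tilde\beta$ and would have radius above $r$. Thus $\|\hat\beta-\beta^*\|\le r+e$.

If $\mathcal V=\{v^*\}$, every pair is aligned, and Condition 3 was used only through $c\ge2\kappa$. This proves part 3. □

### Appendix B. Proof of Theorem 2

A direction near $v^*$ need not be nearly blind, since $h$ may be rough. We therefore perturb the covariates. For $0<\eta<1$ let
$$\tilde x=\sqrt{1-\eta^2}\,x+\eta\zeta,$$
where $\zeta\sim N(0,\Sigma)$ is independent of the data. Then $\tilde x\sim N(0,\Sigma)$. The regression function of $\varphi(y)$ on $\tilde x$ is the image of the original one under the $L^2$ contraction
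$$U_\eta g(z)=Eg\big(\sqrt{1-\eta^2}\,z+\eta\zeta\big).$$

The functions $U_\eta c$ and $U_\eta h$ are invariant along $v^*$, satisfy Condition 3, and are $C/\eta$-Lipschitz. Any fixed number lies between $x^T\beta^*$ and $\tilde x^T\beta^*$ with probability $\lesssim\eta$. Each $P_k$ is a difference of two monotone functions with values in $[0,1]$, so
$$E\|P(x^T\beta^*)-P(\tilde x^T\beta^*)\|^2\lesssim\eta.$$
Jensen's inequality now gives
$$\big\|U_\eta G-(U_\eta c)P(x^T\beta^*)-U_\eta h\big\|_{L^2}\lesssim\sqrt\eta. \tag{11}$$

Take $\eta=1/n$, where we may assume that $n$ is large. Let $\mathcal V$ be an $\eta^2$-net of the $s$-sparse unit vectors, with $\log|\mathcal V|\lesssim s\log(pn)$. Choose $v\in\mathcal V$ with $\|v-v^*\|\le\eta^2$, so that $v^T\beta^*\ge\kappa/2$. With $t(z)=v^{*T}z/v^{*T}v$, define
$$\tilde h(z)=U_\eta h\big(z-t(z)v\big)=U_\eta h\big(z-t(z)(v-v^*)\big),$$
and define $\tilde c$ likewise. The first expression shows that $\tilde h$ is exactly invariant along $v$. The second shows that $\|\tilde h-U_\eta h\|_{L^2}\lesssim\eta$.

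The perturbed data therefore satisfy part 2 of Theorem 1, with $\kappa/2$ in place of $\kappa$ and $\rho+Cn^{-1/2}$ in place of $\rho$. □

### Appendix C. Proof of Theorem 3

After whitening and adjusting $K$ and $\kappa$, we may assume $\Sigma=I$. The sample is split into three parts. Two are used in Step 1 and the third in Step 3.

**Step 1: an initial estimator of any fixed accuracy $\delta_0$.** We reduce the dimension by means of low-degree Hermite coefficients, an idea used for halfspaces by Diakonikolas et al. (2021).

Fix a small $\eta$ and an integer $L$ with $(1-\eta^2)^L\le\eta$. Let $G_{\le L}$ be the Hermite expansion of $G$ through degree $L$, and let $\hat G$ be its version with empirical coefficients. Then $E\|\hat G-G_{\le L}\|_{L^2}^2\lesssim(p+1)^L/n$. For $n\ge Cp^C$, we thus have $\|\hat G-G_{\le L}\|^2_{L^2}\le\eta$ with probability at least $1-Cn^{-1/2}$. Condition on such a $\hat G$.

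The computable matrix $\Gamma=\sum_kE_x(\nabla\hat G_k\nabla\hat G_k^T)$ has trace at most $L\|\hat G\|_{L^2}^2\le4L$. Let $W$ be the span of its eigenvectors with eigenvalue above $\eta$, so that $\dim W\le4L/\eta$. Put $W'=W+\operatorname{span}(\beta^*,v^*)$. Let $E_W$ denote conditional expectation given the projection of $x$ on $W$.

The Gaussian Poincaré inequality, in the at most two extra directions of $W'$, gives $\|E_{W'}\hat G-E_W\hat G\|_{L^2}^2\le2\eta$. The operator $U_\eta$ multiplies the Hermite component of degree $j$ by $(1-\eta^2)^{j/2}$, so $\|U_\eta(G-\hat G)\|_{L^2}\le2\sqrt\eta$. It also commutes with $E_W$ and $E_{W'}$. Consequently
$$\|U_\eta E_{W'}G-U_\eta E_WG\|_{L^2}\le6\sqrt\eta .$$
Since $\beta^*,v^*\in W'$, the function $E_{W'}G$ has the form (2) and satisfies Conditions 2 and 3. By (11), $U_\eta E_WG$ is within $C\sqrt\eta$ of an exact model on $W'$ with coefficient $\beta^*$.

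On the second subsample, form covariates in $W\times\mathbb R^2$ from the projection of $\tilde x$ on $W$ and two fresh standard normal variables. Their regression function is $U_\eta E_WG$. Embed $W'$ isometrically in $W\times\mathbb R^2$, fixing $W$, and write $(\beta_W^*,\beta_\perp)$ for the image of $\beta^*$. Reflection of the last two coordinates leaves the law of the data unchanged. Hence Theorem 2 applies, with $\rho\lesssim\sqrt\eta$, to both coefficients $(\beta_W^*,\pm\beta_\perp)$.

The constant in Theorem 2 does not depend on the dimension. For large $n$, its estimator is therefore within $C\sqrt\eta$ of both vectors with probability at least $1-C/n$. It follows that $\|\beta_\perp\|\lesssim\sqrt\eta$, and that the $W$-component of the estimator is within $C\sqrt\eta$ of $\beta^*$. Choose $\eta$ to make this at most $\delta_0$. The running time is polynomial because $\dim W$ is bounded.

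**Step 2: a symmetric bilinear statistic.** Let $\delta=\beta^*-\beta$ satisfy $\|\delta\|\le\delta_0\le\kappa/2$. Put
$$t=x^T\beta,\qquad\theta=x^T\beta^*,\qquad\bar v=v^*/(v^{*T}\beta).$$
For linear and Poisson regression let $\mathcal E=\mathbb R^p$, $\langle a\rangle=a^T\beta$, $a^*=\bar v$ and $\varepsilon=0$. For logistic regression let $\mathcal E$ be the symmetric $p\times p$ matrices, $\langle a\rangle=\beta^Ta\beta$, $a^*=\bar v\bar v^T$ and $\varepsilon=\varepsilon_0$. In both cases $\langle a^*\rangle=1$ and $\|a^*\|\le4/\kappa^2$.

We construct a symmetric bilinear map $\mathcal B:\mathcal E\times\mathcal E\to\mathbb R^p$, which is the mean of a known function of $(x,y)$ and $\beta$, such that
$$\|\mathcal B(a,a^*)-\langle a\rangle J\delta\|\lesssim(\|\delta\|+\varepsilon)\|\delta\|\,\|a\|\quad\text{for all }a\in\mathcal E. \tag{12}$$
Here $J$ is symmetric, with eigenvalues between two positive constants $\lambda_0$ and $\lambda_1$. Write $\partial_a^*g=(a^Tx)g-\partial_ag$ for the Gaussian adjoint of a directional derivative. These adjoints commute. We may integrate by parts along $\bar v$, because $c$ and $h$ are constant on lines in that direction.

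*Linear and Poisson regression.* All derivatives of $P$ are bounded, and its Wronskian matrix is invertible by Lemma 1(i). Hence there is a smooth, compactly supported $\alpha:\mathbb R\to\mathbb R^8$ such that $X(\theta,t)=\alpha(t)^TP(\theta)$ satisfies
$$X_\theta(t,t)=X_{\theta\theta}(t,t)=0,\qquad X_{\theta\theta\theta}(t,t)=\chi(t).$$
Differentiating these identities gives $X_{\theta t}(t,t)=0$ and $X_{\theta\theta t}(t,t)=-\chi(t)$. By Taylor's theorem,
$$X_\theta=O\{(\theta-t)^2\},\qquad X_{\theta t}=-\chi(t)(\theta-t)+O\{(\theta-t)^2\}.$$

Define $\mathcal B(a,a')=E[\partial_a^*\partial_{a'}^*\{x\,\alpha(t)^T\varphi(y)\}]$, with derivatives taken at fixed $y$. Since $\partial_{\bar v}G=(\bar v^T\beta^*)\,c\,P'(\theta)$, one integration by parts yields
$$\mathcal B(a,\bar v)=(\bar v^T\beta^*)\,E\big[c(x)\big\{((a^Tx)x-a)X_\theta-(a^T\beta)\,x\,X_{\theta t}\big\}\big].$$
As $\theta-t=x^T\delta$, this proves (12) with $J=(\bar v^T\beta^*)E\{c(x)\chi(t)xx^T\}$. The eigenvalue bounds follow from $c\ge2\kappa$ and $\bar v^T\beta^*\in[2/3,2]$.

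*Logistic regression.* Put $\psi(t)=\tanh(t/2)$. For symmetric $V$ define
$$L_Vg=\operatorname{tr}(V\nabla^2g)+\psi(t)\beta^TV\nabla g=\frac{\{\operatorname{tr}(V\nabla^2)-\langle V\rangle/4\}\{\cosh(t/2)\,g\}}{\cosh(t/2)} .$$
The last form shows that these operators commute, and hence so do their Gaussian adjoints $L_V^*$. For a smooth, compactly supported function $\chi_\beta$ chosen below, define
$$\mathcal B(V,V')=E\big[y\,L_{V'}^*L_V^*\{x\chi_\beta(t)\}\big].$$

For a unit vector $u$ and $\|V\|,\|V'\|\le1$, both $L_V^*\{u^Tx\,\chi_\beta\}$ and $L_{V'}^*L_V^*\{u^Tx\,\chi_\beta\}$ have $L^2$ norm $\lesssim1$. Indeed, each is a sum of boundedly many terms, and each term is a bounded function of $t$ times boundedly many factors. These factors are linear forms with bounded coefficient vectors, or one of $x^TVx-\operatorname{tr}V$, $x^TV'x-\operatorname{tr}V'$, $x^TVV'x$ and $\operatorname{tr}VV'$. All have moments bounded independently of $p$.

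Integration by parts along $\bar v$ gives
$$\mathcal B(V,a^*)=E\big[c(x)\,L_{a^*}\sigma(\theta)\;L_V^*\{x\chi_\beta(t)\}\big].$$
Since $\sigma''=-\psi\sigma'$, we have $L_{a^*}\sigma(t)=0$. Expanding in $\delta$ therefore gives
$$L_{a^*}\sigma(\theta)=L_{a^*}\{\sigma'(t)x^T\delta\}+O\{\|\delta\|^2+(x^T\delta)^2\}.$$
Also $|c-1|\le2\varepsilon$. Up to the error allowed in (12), $\mathcal B(V,a^*)$ thus equals
$$E\big[x\chi_\beta(t)\,L_VL_{a^*}\{\sigma'(t)x^T\delta\}\big].$$

For a smooth function $g$ of $t$,
$$L_Vg=\langle V\rangle(g''+\psi g'),\qquad L_V(g\,x^T\delta)=(L_Vg)\,x^T\delta+(2g'+\psi g)\beta^TV\delta .$$
Apply these identities twice, using $\psi'=2\sigma'=(1-\psi^2)/2$. The result is
$$L_VL_{a^*}\{\sigma'(t)x^T\delta\}=\langle V\rangle k_0(t)\,x^T\delta+k_1(t)\{\beta^TV\delta+\langle V\rangle\bar v^T\delta\},$$
where $k_0=(2-6\psi^2)\sigma'^2$ and $k_1=6\psi\sigma'^2$.

The analytic functions $k_0$, $t^2k_0$ and $tk_1$ are linearly independent, as one sees by dividing by $\sigma'^2$ and letting $t\to\infty$. We can therefore take $\chi_\beta$ to be $\chi$ times a combination of them such that
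$$E(\chi_\beta k_0)=1,\qquad E(\chi_\beta t^2k_0)=\|\beta\|^2,\qquad E(\chi_\beta\,tk_1)=0 .$$
The coefficients are smooth in $\|\beta\|\in[\kappa/2,K+1]$. By rotational invariance, $E(\chi_\beta k_0xx^T)=I$ and $E(\chi_\beta k_1x)=0$. This proves (12) with $J=I$.

**Step 3: iteration.** Let $\hat{\mathcal B}$ be the sample average corresponding to $\mathcal B$. Let $\xi$ be the supremum of $|u^T(\hat{\mathcal B}-\mathcal B)(a,a')|$ over $\|\beta-\beta^*\|\le\delta_0$ and unit $u,a,a'$.

Each summand has variance $\lesssim1$. Its size and its Lipschitz constant in $(\beta,u,a,a')$ are $\lesssim(p+\|x_i\|^2)^3$. Truncate at $\|x_i\|^2\le Cp\log n$. This changes the means by $O(1/n)$ and leaves the sample unchanged with probability $1-O(1/n)$. Bernstein's inequality on a net of mesh $n^{-C}$ then gives, with probability $1-O(1/n)$,
$$\xi\lesssim\sqrt{\frac{\dim\mathcal E\,\log n}{n}}+\frac{(p\log n)^3\dim\mathcal E\,\log n}{n}\lesssim\sqrt{\frac{\dim\mathcal E\,\log n}{n}},$$
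where the last step uses $n\ge Cp^C$.

Given the current $\beta$, solve the following problem to accuracy $1/n$:
$$\min_{\langle a\rangle=1,\ \|a\|\le4/\kappa^2,\ z\in\mathbb R^p}\ \ \sup_{\|a'\|\le1}\big\|\hat{\mathcal B}(a,a')-\langle a'\rangle z\big\|. \tag{13}$$
The objective is the operator norm of a matrix that is linear in $(a,z)$, so (13) is a semidefinite program. With solution $(\hat a,\hat z)$, update $\beta^+=\beta+\hat z/\lambda_1$.

Put $e=(\|\delta\|+\varepsilon)\|\delta\|+\xi+1/n$. By symmetry and (12), the feasible point $(a^*,J\delta)$ has objective value $\lesssim e$. Testing the solution against $a'=a^*$ therefore gives
$$\|\hat{\mathcal B}(\hat a,a^*)-\hat z\|\lesssim e.$$
On the other hand, (12) with $a=\hat a$ gives $\|\hat{\mathcal B}(\hat a,a^*)-J\delta\|\lesssim e$. Hence $\|\hat z-J\delta\|\lesssim e$, whether or not $\hat a$ is close to $a^*$.

For sufficiently small constants $\delta_0$ and $\varepsilon_0$, it follows that
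$$\|\beta^+-\beta^*\|\le\{1-\lambda_0/(2\lambda_1)\}\|\delta\|+C(\xi+1/n).$$
Starting from the estimator of Step 1, the iterates remain within $\delta_0$ of $\beta^*$. After $C\log n$ updates their error is $\lesssim\xi+1/n$. Since $\dim\mathcal E=p$ in part 1 and $\dim\mathcal E\le p^2$ in part 2, the theorem follows. □

### Appendix D. Proof of Proposition 1

Put $g(t)=(1-\varepsilon)\{\sigma((1+\varepsilon)t)-\sigma(t)\}$. This function is odd, and $|g|\le\varepsilon/4$ because $|t\sigma'(t)|\le1/4$. Let $Q$ be the model with $x\sim N(0,I)$, coefficient $(1+\varepsilon)e_1$ and $\tau_0=\tau_1=\varepsilon/2$.

For part 1, the coefficient $e_1$ with $\tau_0=\varepsilon/2+g(x_1)$ and $\tau_1=\varepsilon/2-g(x_1)$ also produces $Q$. The axis $e_2$ is blind in both descriptions.

For part 2, let $x\sim N(0,I)$ and $\Pr(y=1\mid x)=\{\sigma(x_1)+\sigma(x_2)\}/2$. This arises from $\beta^*=v^*=e_1$, with $\tau_0=\sigma(x_2)/2$ and $\tau_1=1/2-\tau_0$. By symmetry it also arises from $\beta^*=v^*=e_2$.

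For part 3 we use a construction in the style of Robins and Ritov (1997). Divide $\mathbb R$ into $N$ intervals of equal standard normal mass. Let $\varsigma(x_2)$ take independent, uniformly random signs on these intervals. With $\phi$ the standard normal density, set
$$\mu(x)=\phi(x_1)\phi(x_2)\{1+2\varsigma(x_2)g(x_1)/\varepsilon\},\qquad\beta^*=e_1,\qquad\tau_0=\varepsilon-\tau_1=\frac\varepsilon2\{1+\varsigma(x_2)\}.$$
This density lies between $1/2$ and $3/2$ times the Gaussian density, so Conditions 1–3 hold uniformly in $N$ and $\varsigma$.

Averaging the law of one observation over its sign gives exactly $Q$. Moreover, $x_2$ is standard normal for every $\varsigma$, so the $n$ observations use distinct signs with probability at least $1-n^2/N$. The mixture over $\varsigma$ of the sample laws is therefore within $n^2/N$ of $Q^n$ in total variation. The coefficients differ by $\varepsilon$ and $N$ is arbitrary, so uniform consistency is impossible. □
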